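# Combining Untrusted Schedulers for Flow Time with Speed 1+ε

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler that uses predictions is commonly made robust by sharing the machines between an algorithm that trusts the predictions and one that ignores them. For completion times this costs a constant factor. For flow time, the same argument needs speed $K$ to combine $K$ algorithms. We show that speed $1+\varepsilon$ suffices for the total weighted flow time of preemptive jobs with release dates, under arbitrary packing constraints on the processing rates.

If processing times are revealed at release, a randomized algorithm is within a factor $O(\varepsilon^{-1}\log K)$ of the best of any $K$ online algorithms. For $\varepsilon\le 1/16$ this is optimal in both parameters. Between two algorithms, a preferred one can be matched within $1+\lambda$ in expectation while the ratio to the other stays bounded in terms of $\varepsilon$ and $\lambda$. If processing times are unknown and the given algorithms are monotonic, we obtain a deterministic factor $O(\varepsilon^{-1}K(K+\log\frac1\varepsilon))$. Without extra speed, no constant factor is possible, even for two algorithms on two identical machines.

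## 1 Introduction

A system rarely knows which scheduler to trust. One scheduler may follow a forecast of the workload, another may use predicted processing times, and a third may offer only a worst-case guarantee. One would like to do about as well as whichever turns out to be best.

For the sum of completion times, [Purohit *et al.*, 2018] run two monotonic algorithms side by side at rates $\lambda$ and $1-\lambda$, losing factors $1/\lambda$ and $1/(1-\lambda)$. [Bampis *et al.*, 2022] use this *preferential* construction for one machine with release dates and for identical machines without release dates. They close by asking for more efficient ways of combining algorithms.

When jobs arrive over time, the natural measure of service is the *flow time* of a job, the time between its release and its completion. For this measure the preferential construction fails. An algorithm that receives 99% of a fully loaded machine builds an ever-growing queue. Each algorithm must therefore keep its full speed, so running $K$ of them takes $K$ times the hardware. Switching between algorithms has its own difficulty: a switch leaves work undone, and later arrivals may leave no room to catch up.

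We show that an arbitrarily small amount of extra speed, independent of $K$, is enough. The idea is to make up for a switch by replaying the past *backwards*. A job then waits for its missed work for a time proportional to its own age, however long the history and however large the backlog. The ages have already been paid for in the flow time.

**Problem formulation and Contributions.** We minimize total weighted flow time in the *polytope scheduling problem* of [Im *et al.*, 2018]. Jobs are preemptive, and their processing rates obey arbitrary packing constraints. Special cases include single, identical and unrelated machines, multidimensional resources and conflict graphs. We are given deterministic unit-speed online algorithms $\mathcal A_1,\dots,\mathcal A_K$, which may use predictions of any kind. Their costs on the input are $F_1,\dots,F_K$. Our algorithms have speed $1+\varepsilon$, and the input does not depend on their random choices.

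In Section 3, processing times are revealed at release and the given algorithms are arbitrary. We achieve expected cost $O(\varepsilon^{-1}\log K)\min_iF_i$ (Theorem 4). For two algorithms $\mathcal A,\mathcal B$ and any $\lambda\in(0,1]$, we also achieve expected cost at most
$$\min\big\{(1+\lambda)F_{\mathcal A},\ e^{O(1/(\varepsilon\lambda))}F_{\mathcal B}\big\}$$
(Theorem 5). This is a preferential algorithm for flow time.

In Section 4, a processing time is learned only when the job completes. We assume that the given algorithms are monotonic, as in [Purohit *et al.*, 2018; Bampis *et al.*, 2022]. We achieve cost $O(\varepsilon^{-1}K(K+\log\frac1\varepsilon))\min_iF_i$ deterministically (Theorem 7).

Section 5 gives three lower bounds, all valid for randomized algorithms.

- For $\varepsilon\le1/16$, the factor $\varepsilon^{-1}\log K$ is optimal over general polytopes (Theorem 8). For fixed $K$, Theorem 7 is thus optimal up to a factor $\log\frac1\varepsilon$.
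- Staying within a constant of $\mathcal A$ can force a factor $e^{\Omega(1/\sqrt\varepsilon)}$ against $\mathcal B$ (Theorem 9).
- At unit speed on two identical machines, combining two algorithms is asymptotically no better than ignoring both (Theorem 10).

**Related Work.** For completion times, [Lindermayr and Megow, 2022] extend time sharing to weights, release dates and several machines. For a single machine with a common release date, [Dinitz *et al.*, 2022; Eliáš *et al.*, 2024; Benomar *et al.*, 2025] select among predictors or algorithms by sampling jobs. In the same setting, [Benomar and Perchet, 2026] determine the optimal deterministic trade-off between consistency and robustness. These results do not cover flow time with release dates.

Flow time with inaccurate processing times is studied in [Azar *et al.*, 2022; Gupta *et al.*, 2026]. [Azar and Touitou, 2018] obtain the minimum of three guarantees for weighted flow time on one machine. These works design particular algorithms. We know of no earlier method that combines arbitrary flow-time algorithms at a speed below 2.

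Speed augmentation is due to [Kalyanasundaram and Pruhs, 2000]. On identical and unrelated machines with known processing times, speed $1+\varepsilon$ already gives ratio $O(1/\varepsilon)$ against the optimum [Fox and Moseley, 2011; Anand *et al.*, 2012]. What we add in those settings is the factor $1+\lambda$ of Theorem 5. General polytopes offer no such fallback: no deterministic non-clairvoyant algorithm has a constant ratio at constant speed [Im *et al.*, 2018].

Online algorithms have long been combined in problems where a metric bounds the cost of a switch [Fiat *et al.*, 1994; Azar *et al.*, 1993; Blum and Burch, 2000; Antoniadis *et al.*, 2020]. We borrow geometrically growing budgets from that literature, and our choice of which algorithm to follow is a form of weighted majority [Littlestone and Warmuth, 1994]. Time reversal is a classical symmetry in offline scheduling. Here it supplies the missing bound on the cost of a switch.

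## 2 Notations and Preliminaries

Job $j$ has a release date $r_j\ge0$, a weight $w_j>0$ and a processing time $x_j\ge1$. The lower bound on $x_j$ fixes the unit of time, as in [Bampis *et al.*, 2022]. The feasible rate vectors form a bounded packing polytope
$$\mathcal P=\Big\{z\ge0:\ \sum_j b_{dj}z_j\le1\text{ for all }d\Big\},\qquad b_{dj}\ge0 .$$
For example, $m$ identical machines are described by $z_j\le1$ and $\sum_jz_j\le m$. At time $r_j$, an algorithm learns $w_j$ and the coefficients $b_{dj}$. A *clairvoyant* algorithm also learns $x_j$.

A schedule of speed $s$ chooses $z(t)\in s\mathcal P$ at each time, with $z_j(t)=0$ for $t<r_j$. Job $j$ completes at the first time $C_j$ by which it has received $x_j$ units of work. The *cost* of the schedule is
$$\sum_jw_j(C_j-r_j)=\int_0^\infty W(t)\,dt,$$
where $W(t)$ is the total weight of the released unfinished jobs. The cost *accumulated* in an interval is the integral of $W$ over that interval. We write $L_i(t)$ for the cost accumulated by $\mathcal A_i$ up to time $t$, and $\mathrm{OPT}$ for the optimal unit-speed cost.

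Throughout, $K\ge2$, $0<\varepsilon\le1$, and logarithms are binary. Let $\Gamma$ be the weight of the first job divided by its largest feasible rate. This number is known at the first release, and $0<\Gamma\le\mathrm{OPT}$.

Our algorithms are built from *lanes*. A lane of speed $s$ plays a unit-speed schedule on its own clock, which advances at rate $s$. Since $\mathcal P$ is convex and contains $0$, lanes whose speeds sum to at most $1+\varepsilon$ can run simultaneously. Work offered to a completed job is dropped, which is feasible because $\mathcal P$ is downward closed.

The following definition and lemma are needed only in Section 4.

**Definition 1** (Monotonicity [Purohit *et al.*, 2018])**.** *An algorithm is monotonic if decreasing actual processing times, with the rest of the input unchanged, never increases its cost. We allow a decrease to zero, which deletes the job.*

**Lemma 1** ([Im *et al.*, 2018; Jäger *et al.*, 2025])**.** *There is an absolute constant $\gamma$ such that, for every packing polytope and every set of jobs available at time $0$, the deterministic non-clairvoyant algorithm Proportional Fairness (PF) has total weighted completion time at most $\gamma$ times the optimum.*

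Both of our constructions rest on the next observation.

**Lemma 2** (Reversal)**.** *Let $z$ be a unit-speed schedule with completion times $C_j$, extended by $0$ to negative times. Let $J$ be a set of jobs released by time $\tau$.*

*(a) The schedule $u\mapsto z(\tau-u)$ gives each $j\in J$, within its first $\tau-r_j$ time units, all the work that $z$ gives to $j$ before $\tau$.*

*(b) If the jobs of $J$ are all made available at time $0$, they have a unit-speed schedule with total weighted completion time at most*
$$2\sum_{j\in J}w_j(\tau-r_j)+2\sum_{j\in J}w_j(C_j-r_j).$$

*Proof.* Part (a) holds because $z_j$ vanishes before $r_j$. For (b), use the rates $\frac12z(\tau-u/2)+\frac12z(\tau+u/2)$ at time $u$, restricted to $J$. By time $u$, job $j$ has been offered all the work that $z$ gives it during $[\tau-u/2,\tau+u/2]$. It therefore completes by time $2\max\{\tau-r_j,\,C_j-\tau\}$, and $C_j-\tau\le C_j-r_j$. ∎

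## 3 Known Processing Times

In this section our algorithm is clairvoyant. It can therefore simulate every $\mathcal A_i$ on the true input, and it knows the schedule $z^i$ and the value $L_i(t)$ up to the present. We first bound the cost of following a sequence of algorithms, and then choose the sequence in two ways.

### 3.1 A Switching Scheme

**Algorithm.** Starting at the first release, time is divided online into finitely many *segments* $[\tau_s,\tau_{s+1})$, the last of which is unbounded. Each segment has a *leader* $\mathcal A_{i_s}$. Consecutive segments are grouped into *rounds* $0,1,\dots,R$, and $N_r$ denotes the number of segments in round $r$. Neither $R$ nor $N_r$ needs to be known in advance.

- The *main lane* has speed $1$. At time $t$ in segment $s$, it uses the rates $z^{i_s}(t)$.
- At time $\tau_s$ we open a *replay lane*, which plays $u\mapsto z^{i_s}(\tau_s-u)$.
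- During round $r$, the replay lanes opened so far in round $r-d$ share the speed $\varepsilon/(2(d+1)^2)$ equally, for each $d\ge0$.

The total speed is less than $1+\varepsilon$, and a replay lane works only on jobs that are already released.

Let $M$ be the *leader cost*: the sum, over all segments, of the cost that the leader accumulates in its own schedule during the segment. Let $M_r$ be the part of $M$ accumulated before the last segment of round $r$ begins, with $M_r=0$ for an empty round.

**Lemma 3.** *If the last leader completes all jobs, the cost of the scheme is at most*
$$M+\frac2\varepsilon\sum_{r=0}^R(R-r+1)^2N_rM_r .$$

*Proof.* Write $C^i_j$ for the completion time of $j$ under $\mathcal A_i$. Assign $j$ to the first segment $s$ with $C^{i_s}_j\le\tau_{s+1}$, and let $r$ be the round of this segment. Put
$$f_j=\max\{C_j^{i_s},\tau_s\}-r_j,\qquad a_j=\max\{\tau_s-r_j,0\}.$$
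By the choice of $s$, job $j$ is unfinished in the current leader's schedule throughout $[r_j,r_j+f_j)$. Hence $\sum_jw_jf_j\le M$. For the same reason, the jobs assigned to segments of round $r$ satisfy $\sum w_ja_j\le M_r$.

The main lane supplies the work that $\mathcal A_{i_s}$ gives to $j$ after $\tau_s$, and does so by time $r_j+f_j$. The work given before $\tau_s$ is supplied by the replay lane of segment $s$. That lane always has speed at least $\varepsilon/(2(R-r+1)^2N_r)$. By Lemma 2(a), and since $\tau_s\le r_j+f_j$, the flow time of $j$ is at most
$$f_j+\frac{2(R-r+1)^2N_r}{\varepsilon}\,a_j .$$
Multiplying by $w_j$ and summing proves the lemma. ∎

### 3.2 Competing with the Best of K Algorithms

Lemma 3 multiplies the leader cost by the number of switches in a round. We therefore want $O(\log K)$ switches per round, with a leader cost within a *constant* factor of the best algorithm.

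**Algorithm.** Let $k=\lceil\log K\rceil$. Round $r$ has budget $G_r=2^r\Gamma$ and step $g_r=G_r/k$. During this round, the *level* of $\mathcal A_i$ at time $t$ is $\ell_i=\lfloor L_i(t)/g_r\rfloor$. The algorithm is *live* if $\ell_i<k$. Its *mass* is $2^{-\ell_i}$ if it is live, and $0$ otherwise.

At the start of each segment, draw the leader with probability proportional to mass. The segment ends when the level of the leader increases. The round ends when no algorithm is live. The last live algorithm has then accumulated exactly $G_r$, so it is live at the start of the next round.

**Theorem 4.** *For any $K$ online algorithms and any packing polytope, this clairvoyant algorithm has speed $1+\varepsilon$ and expected cost $O(\varepsilon^{-1}\log K)\min_iF_i$. For $K=2$ the bound holds for every outcome of the random choices, so the algorithm can be made deterministic.*

*Proof.* Let $F=\min_iF_i$. The last round $R$ is the first one with $G_R>F$. Thus $R$ is not random, and $G_R\le2F$. Every segment that ends raises a level, so $N_r\le Kk$. The last leader has finite cost and therefore completes all jobs.

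We bound $N_r$. Condition on the history at the start of a segment. Each live algorithm has a next time, possibly infinite, at which its level increases. These times do not depend on our next random choice. Call the segment *successful* if the algorithms whose next increase is no later than the leader's hold at least half of the current mass. Since the leader is drawn in proportion to mass, this has probability at least $1/2$.

A successful segment either never ends or reduces the total mass to at most $3/4$ of its value. Within a round, the total mass never increases. It starts at no more than $2^k$ and is at least $2^{1-k}$ while some algorithm is live. At the start of any segment, the number of earlier successes in the round is therefore at most $\log_{4/3}2^{2k-1}<5k$.

It follows that $N_r$ is stochastically dominated by the number of fair coin tosses needed to see $5k$ heads. That number has mean $10k$ and variance $10k$, so
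$$\mathbb E N_r\le10k,\qquad \mathbb E N_r^2\le110k^2 .$$

A segment of round $r$ contributes at most $g_r$ to the leader cost. Hence $\mathbb E M\le10k\sum_{r\le R}g_r\le20G_R$. By the Cauchy–Schwarz inequality,
$$\mathbb E[N_rM_r]\le\sum_{q\le r}g_q\,\mathbb E[N_rN_q]\le110k^2\cdot2g_r=220kG_r .$$
Since $\sum_{d\ge0}(d+1)^22^{-d}=12$, Lemma 3 bounds the expected cost by
$$20G_R+\frac2\varepsilon\cdot220k\cdot12G_R=O(kF/\varepsilon).$$
If $K=2$, then $N_r\le2$ always, and the same calculation needs no expectations. ∎

For example, suppose that we hold $K-1$ forecasts of the whole input and one trusted online algorithm. For each forecast, take an algorithm that follows an optimal schedule for it as long as it is correct. Theorem 4 stays within $O(\varepsilon^{-1}\log K)$ of the trusted algorithm on every input. It is within the same factor of $\mathrm{OPT}$ whenever some forecast is correct.

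If the given algorithms need speeds $s_1,\dots,s_K$, we can apply the theorem to the polytope $(\max_is_i)\mathcal P$. The combination then needs speed $(1+\varepsilon)\max_is_i$, whereas time sharing needs $\sum_is_i$.

### 3.3 A Preferential Algorithm

**Algorithm.** We are given a preferred algorithm $\mathcal A$, a second algorithm $\mathcal B$, and a parameter $Q\ge2$. Draw $U$ uniformly from $[0,1)$ and set $G_r=Q^{r-1+U}\Gamma$. In round $r$, the leader is $\mathcal A$ until $L_{\mathcal A}\ge G_r$, and then $\mathcal B$ until $L_{\mathcal B}\ge G_r$. Segments of length zero are omitted.

**Theorem 5.** *For any two online algorithms and any packing polytope, this clairvoyant algorithm has speed $1+\varepsilon$ and expected cost at most*
$$\min\Big\{\Big(1+O\Big(\frac1{\varepsilon\log Q}\Big)\Big)F_{\mathcal A},\ \ O\Big(\frac Q\varepsilon\Big)F_{\mathcal B}\Big\}.$$
*In particular, for $\lambda\in(0,1]$, a suitable $Q$ gives the factors $1+\lambda$ and $e^{O(1/(\varepsilon\lambda))}$.*

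*Proof.* We have $N_r\le2$, and a segment of round $r$ contributes at most $G_r$ to the leader cost. The leader cost in rounds $0,\dots,r$ is therefore at most $4G_r$.

A round with $G_r>F_{\mathcal B}$ never ends, so $G_R\le QF_{\mathcal B}$. Lemma 3 then gives cost $O(G_R/\varepsilon)=O(QF_{\mathcal B}/\varepsilon)$ for every $U$.

For the other bound, let $G_q$ be the largest budget that is at most $F_{\mathcal A}$. It exists because $G_0<\Gamma$. If round $q+1$ is reached, it consists of a single unbounded segment led by $\mathcal A$. Consequently
$$R\le q+1,\qquad M\le F_{\mathcal A}+2G_q,\qquad M_r\le4G_{\min\{r,q\}} .$$
Lemma 3 gives cost at most $F_{\mathcal A}+O(G_q/\varepsilon)$. Finally, $\log_Q(F_{\mathcal A}/G_q)$ is uniform on $[0,1)$, so
$$\mathbb E G_q=F_{\mathcal A}\int_0^1Q^{-u}\,du\le\frac{F_{\mathcal A}}{\ln Q}.\qquad∎$$

## 4 Unknown Processing Times

Now both the given algorithms and ours are non-clairvoyant. We can no longer simulate an algorithm that we are not following, because we do not know when its jobs would complete. We therefore restart algorithms, and hand the jobs that they leave behind to PF. Reversal appears only in the analysis, where it shows that these jobs have a cheap schedule.

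Let $F_i^+$ be the largest cost of $\mathcal A_i$ on an input obtained by deleting all jobs released before some time $\tau\ge0$. If $\mathcal A_i$ is monotonic, then $F_i^+=F_i$. If $\mathcal A_i$ is $\beta$-competitive on all inputs, then $F_i^+\le\beta\,\mathrm{OPT}$, whether or not it is monotonic.

**Algorithm.** For a sufficiently large absolute constant $c$, let
$$\Lambda=\frac{cK(K+\log\frac1\varepsilon)}{\varepsilon},\qquad D=\lceil\log(2\Lambda)\rceil .$$
Since $D\le2+\log c+2(K+\log\frac1\varepsilon)$, we can fix $c$ so that
$$\Lambda>K+\frac{20\gamma K(4K+D)}{\varepsilon}+\frac{8\gamma}{\varepsilon}.\tag{1}$$

Round $r=0,1,\dots$ has budget $G_r=2^r\Gamma$ and consists of consecutive *trials* of $\mathcal A_1,\dots,\mathcal A_K$. The round ends when its $K$th trial ends, or when our own schedule has accumulated cost $\Lambda G_r$ during the round, whichever comes first. Every unfinished job belongs to exactly one of the following lanes.

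1. **The current trial.** A trial of $\mathcal A_i$ that starts at time $\tau$ runs a fresh copy of $\mathcal A_i$ at speed $1$, with all jobs released before $\tau$ deleted. It ends when this copy has accumulated cost $G_r$, or when the round ends. Its unfinished jobs then form a *batch*.

2. **Recent batches.** Each batch receives its own copy of PF, which is run on the remaining work of its jobs. During round $r$, the copy for a batch of round $r-d$, with $0\le d<D$, has speed
$$\sigma_d=\frac{\varepsilon}{10K}\Big(2^{-d/2}+\frac1D\Big).$$

3. **The pool.** At the start of round $r$, the unfinished jobs of all batches of rounds at most $r-D$ are merged. A fresh copy of PF runs on their remaining work at speed $\varepsilon/2$, replacing their earlier copies.

A round creates at most $K$ batches, and $\sum_{d\ge0}2^{-d/2}<4$. The recent batches thus use speed less than $\varepsilon/2$, and the total speed is less than $1+\varepsilon$.

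**Lemma 6.** *A round with $G_r>\min_iF_i^+$ never ends.*

*Proof.* Let $i$ attain the minimum. A trial of $\mathcal A_i$ is an initial part of its run on an input with the earlier jobs deleted. It accumulates cost at most $F_i^+<G_r$ and so cannot exhaust its budget. It remains to show that our schedule accumulates less than $\Lambda G_r$ during the round.

Fix an optimal unit-speed schedule, and let $\mathrm{OPT}(J)$ be the weighted flow time of a set $J$ in it. Note that $\mathrm{OPT}\le F_i^+<G_r$.

*Trials.* The jobs in trials accumulate at most $KG_r$.

*Recent batches.* Let $J$ be a batch created at time $\tau$ in round $r-d$. Its jobs were unfinished in their trial from release until $\tau$, so
$$\sum_{j\in J}w_j(\tau-r_j)\le G_{r-d}=2^{-d}G_r .$$
By Lemmas 1 and 2(b), its copy of PF has total cost at most $2\gamma(2^{-d}G_r+\mathrm{OPT}(J))$ on its own clock. The real cost that it accumulates during round $r$ is at most this quantity divided by $\sigma_d$.

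We use $1/\sigma_d\le10K2^{d/2}/\varepsilon$ for the first term and $1/\sigma_d\le10KD/\varepsilon$ for the second. The batches are disjoint, and there are at most $K$ of them for each $d$. Together they accumulate at most
$$\frac{20\gamma K}{\varepsilon}\Big(KG_r\sum_{d\ge0}2^{-d/2}+D\cdot\mathrm{OPT}\Big)\le\frac{20\gamma K(4K+D)}{\varepsilon}\,G_r .$$

*The pool.* Suppose that the pool $J$ is nonempty, and let $\tau$ be the end of round $r-D$. Every job of $J$ was released by $\tau$ and was still unfinished in our schedule at that time. Hence $\sum_{j\in J}w_j(\tau-r_j)$ is at most our total cost up to $\tau$. By the rule that ends rounds, this is at most
$$\sum_{q\le r-D}\Lambda G_q\le2\Lambda\,2^{-D}G_r\le G_r .$$
Lemma 2(b), applied at this time $\tau$, gives a schedule for $J$ of cost at most $4G_r$. By Lemma 1, the pool accumulates at most $8\gamma G_r/\varepsilon$.

By (1), the three contributions sum to less than $\Lambda G_r$. ∎

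**Theorem 7.** *For any $K$ non-clairvoyant online algorithms and any packing polytope, this deterministic non-clairvoyant algorithm has speed $1+\varepsilon$ and cost*
$$O\Big(\frac{K(K+\log\frac1\varepsilon)}{\varepsilon}\Big)\min_iF_i^+ .$$
*If the given algorithms are monotonic, $F_i^+$ can be replaced by $F_i$.*

*Proof.* By Lemma 6 and $\Gamma\le\min_iF_i^+$, the last round $R$ satisfies $G_R\le2\min_iF_i^+$. Round $r$ accumulates at most $\Lambda G_r$, so the total cost is at most $2\Lambda G_R$. In particular it is finite, and all jobs complete. ∎

## 5 Lower Bounds

All bounds in this section hold against clairvoyant randomized algorithms. A *stream* on an interval $[s,s')$ of integer length consists of jobs of size $\delta$ released at times $s,s+\delta,\dots,s'-\delta$, where $1/\delta$ is a large integer. Sizes below $1$ are only a convenience, since scaling all times and sizes by $1/\delta$ changes no ratio.

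### 5.1 The Number of Algorithms

**Theorem 8.** *For every $K\ge2$ and $\varepsilon\le1/16$, there are $K$ online algorithms for polytope scheduling with unit weights such that every online algorithm of speed $1+\varepsilon$ has expected cost $\Omega(\varepsilon^{-1}\log K)\min_iF_i$ on some input.*

*Proof.* Let $k=\lfloor\log K\rfloor$ and $\nu=\lceil1/\varepsilon\rceil$. For each $p=1,\dots,k$ there are job types $a_p,b_p,c_p,c'_p,d_p$, and there is one further type $f$. For a nonnegative vector $z$, write $z(a_p)$ for its sum over the jobs of type $a_p$, and similarly for the other types. Define
$$\phi_p(z)=\max\{z(a_p)+z(b_p),\ z(a_p)+z(c_p),\ z(b_p)+z(c'_p),\ z(d_p)\},$$
$$\phi(z)=z(f)+\sum_p\phi_p(z).$$
Then $\mathcal P=\{z\ge0:\phi(z)\le1\}$ is a packing polytope.

*The input.* Phase $p$ is the interval $[2p-2,2p)$. At its start we release $\nu$ jobs of size $1/\nu$ of each of the types $a_p$ and $b_p$. Its first half carries a stream of type $d_p$. Its second half carries a stream of type $c_p$ or $c'_p$, according to an independent fair coin. After the last phase, a stream of type $f$ lasts for time $\lceil k/(16\varepsilon)\rceil\le k\nu$. We take $\delta\le\varepsilon/(16\nu k^2)$.

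*The given algorithms.* There is one algorithm for each of the $2^k$ guesses of the coins, with repetitions if $K>2^k$. It serves all streams on arrival. If it guesses $c_p$, it runs the $a_p$ jobs in the first half of the phase and the $b_p$ jobs in the second. Otherwise it uses the opposite order. Jobs blocked by a wrong guess are postponed to the end. The algorithm that guesses every coin correctly has cost at most $2k(2\nu+1)+k\nu\le7k\nu$.

*The combining algorithm.* By Yao's principle, it suffices to show that every deterministic algorithm has expected cost $\Omega(\nu k^2/\varepsilon)$. Let $z(t)$ be its rates and $v(t)$ its vector of remaining work.

Let $e_p$ be the remaining work of type $d_p$ at the middle of phase $p$. This work decreases at rate at most $2$ and consists of jobs of size $\delta$, so it causes cost at least $e_p^2/(4\delta)$. If $\mathbb Ee_p\ge1/2$ for some $p$, the expected cost is at least $1/(16\delta)\ge\nu k^2/\varepsilon$. We may therefore assume that $\mathbb Ee_p<1/2$ for all $p$.

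Let $u_p$ be the integral of $\phi_p(z(t))$ over the first half of phase $p$. Let $y_p$ and $y'_p$ be the work done in that half on types $a_p$ and $b_p$. Then $u_p\ge y_p+y'_p$ and $u_p\ge1-e_p$. Put
$$\Phi_p=\int_0^{2k}\phi_p(z(t))\,dt+\phi_p(v(2k)).$$
If the coin selects $c_p$, the term $z(a_p)+z(c_p)$ in $\phi_p$ shows that $\Phi_p\ge u_p+2-y_p$. Otherwise $\Phi_p\ge u_p+2-y'_p$. The coin is independent of everything before the middle of the phase, so
$$\mathbb E\Phi_p\ge2+\tfrac12\mathbb Eu_p\ge\tfrac94 .$$
Since $\phi(z(t))\le1+\varepsilon$, summing over the phases gives
$$\mathbb E\sum_p\phi_p(v(2k))\ge\tfrac94k-2k(1+\varepsilon)\ge\tfrac k8 .$$

In its first $u$ time units, the last stream releases at least $u$ units of work. Processing decreases $\phi(v)$ at rate at most $1+\varepsilon$. Hence $\mathbb E\phi(v(2k+u))\ge k/8-\varepsilon u\ge k/16$ for $0\le u\le k/(16\varepsilon)$. An unfinished job contributes at most $1/\nu$ to $\phi(v)$, so the expected cost is at least $\nu k^2/(256\varepsilon)$. ∎

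These $K$ algorithms can be implemented as fixed timetables that never look at processing times. Deleting jobs then does not increase their cost. The bound therefore also applies in the setting of Theorem 7.

### 5.2 The Price of a Preference

**Theorem 9.** *For every $\varepsilon\le1/16$ and $\beta\ge1$, there are online algorithms $\mathcal A,\mathcal B$ for weighted polytope scheduling with the following property. If an online algorithm of speed $1+\varepsilon$ has expected cost at most $\min\{\alpha F_{\mathcal A},\beta F_{\mathcal B}\}$ on all inputs, then*
$$\alpha=\Omega\Big(\frac1{\varepsilon\log^2(\beta/\varepsilon)}\Big).$$

*Proof.* Let $h=\lceil\log(129\beta/\varepsilon)\rceil$. We show that $\alpha\ge1/(64\varepsilon h^2)$. A single job that $\mathcal A$ runs immediately gives $\alpha\ge1/2$, which proves the claim if $h>1/(8\varepsilon)$. So assume that $2h\varepsilon\le1/4$.

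The *density* of a job is its weight divided by its size. For $1\le q\le2h$, input $I_q$ consists of:

- group $0$, a single job of size and weight $1$ released at time $0$;
- group $p$, for $1\le p\le q$, a stream of density $2^p$ on $[p-1,p)$;
- a stream $S$ on $[q,q+1)$, followed by a stream of duration $\lceil1/\varepsilon\rceil$, both of density $2^{2h}$.

There are two constraints. The rates of the jobs outside $S$ sum to at most $1$, and so do the rates of the jobs outside group $q$. Thus the system is a single machine, except that $S$ and group $q$ can run in parallel. For each $p\ne q$ we add the redundant constraint that omits both $S$ and group $p$. Then $I_q$ and $I_{2h}$ reveal identical information before time $q$.

Algorithm $\mathcal A$ runs group $p$ during $[p,p+1)$ and serves the last two streams on arrival. Algorithm $\mathcal B$ serves every stream on arrival and runs group $0$ last. For small enough $\delta$, we have $F_{\mathcal A}(I_q)\le2^{q+2}$ and $F_{\mathcal B}(I_{2h})\le2/\varepsilon$.

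Run the combining algorithm on $I_{2h}$, and let $v_p$ be the remaining work of group $p$ at time $2h$. Then
$$\sum_pv_p\ge2h+1-2h(1+\varepsilon)\ge\tfrac34 .$$
The work $V=\sum_{p\ge h}v_p$ has density at least $2^h$ and decreases at rate at most $2$, so it causes cost at least $2^hV^2/4$. If $\mathbb EV\ge1/4$, the expected cost is at least $2^h/64>2\beta/\varepsilon$, a contradiction. Hence $\mathbb Ev_p\ge1/(2h)$ for some $p<h$.

Now run the algorithm on $I_{p+1}$. The remaining work $v\le1$ of group $p$ at time $p+1$ also satisfies $\mathbb Ev\ge1/(2h)$. Group $p$ and the last two streams share a constraint, and all have density at least $2^p$. Their remaining work at time $p+1+u$ is at least $v-\varepsilon u$, for $0\le u\le v/\varepsilon$. The expected cost is therefore at least
$$\frac{2^p\,\mathbb Ev^2}{2\varepsilon}\ge\frac{2^p}{8\varepsilon h^2}.$$
Dividing by $F_{\mathcal A}(I_{p+1})\le2^{p+3}$ proves the claim. ∎

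### 5.3 No Extra Speed

For unit weights and processing times in $[1,\Delta]$, the rule Shortest Remaining Processing Time is $O(\log\Delta)$-competitive on identical machines [Leonardi and Raz, 2007]. We adapt the phases of their lower bound to show that competing with two given algorithms is as hard as competing with the optimum.

**Theorem 10.** *On two identical machines, with unit weights and processing times in $[1,\Delta]$, there are two online algorithms such that every unit-speed online algorithm has ratio $\Omega(\log\Delta)$ against the better of them.*

*Proof.* Fix $N$, and let $H=32N(N+2)$ and $X_p=32H\cdot8^{N-p}$. There are $N$ consecutive phases, and phase $p$ has length $X_p$. At its start we release one *long* job of size $X_p$ and $H$ *short* jobs of size $X_p/H$. A *tail* releases two unit jobs at the start of each of $T$ consecutive time units.

Input $I_0$ consists of all phases followed by a tail. Input $I_p$, for $1\le p\le N$, stops at the middle of phase $p$ and starts a tail there. All sizes lie in $[1,X_1]$, and $X_1=2^{O(N)}$.

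Algorithm $\mathcal A$ runs the long job of each phase on one machine and the short jobs on the other. Algorithm $\mathcal B$ runs the short jobs first, on both machines. Both serve the tail on arrival. As $T\to\infty$,
$$F_{\mathcal A}(I_0)=2T+O(1),\qquad F_{\mathcal B}(I_p)\le(N+2)T+O(1).$$

Consider an algorithm with ratio $\rho\le N$. Let $Y$ be the number of its jobs with remaining work at least $1$ just before the tail starts. Among these jobs and the tail jobs, at most $2u$ can complete in the next $u$ time units. So at least $Y$ jobs are unfinished throughout the tail, and the cost is at least $YT$. Letting $T\to\infty$ gives $\mathbb EY\le N(N+2)$ on $I_p$, and $\mathbb EY\le2\rho$ on $I_0$.

The inputs $I_0$ and $I_p$ agree until the middle of phase $p$. On both, the expected remaining work of that phase's short jobs at this moment is at most
$$N(N+2)\frac{X_p}{H}+H\le\frac{X_p}{16}.$$
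With probability at least $1/2$, this work is at most $X_p/8$. In that case the long job received at most $X_p/8$ in the first half of the phase, and it receives at most $X_p/2$ in the second half. The later phases last less than $X_p/7$ in total. So the long job has remaining work at least $(\frac38-\frac17)X_p\ge1$ when the tail of $I_0$ starts.

Summing over the phases gives $\mathbb EY\ge N/2$ on $I_0$. Hence $\rho\ge N/4=\Omega(\log\Delta)$. ∎

## 6 Conclusion

Preemptive flow-time algorithms can be combined as black boxes under arbitrary packing constraints, using an arbitrarily small increase in speed. With known processing times and small $\varepsilon$, the optimal randomized loss is $\Theta(\varepsilon^{-1}\log K)$. With unknown processing times, the monotonicity assumption already used for completion times suffices for a loss that depends only on $K$ and $\varepsilon$.

Two gaps remain. In the non-clairvoyant setting, the dependence on $K$ lies between logarithmic and quadratic. For a constant ratio against a preferred algorithm, the best ratio against the other lies between $e^{\Omega(1/\sqrt\varepsilon)}$ and $e^{O(1/\varepsilon)}$. It would also be interesting to handle precedence constraints, under which a schedule cannot be played backwards.

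## References

[Anand *et al.*, 2012] S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. In *SODA*, 2012.

[Antoniadis *et al.*, 2020] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. In *ICML*, 2020.

[Azar and Touitou, 2018] Y. Azar and N. Touitou. Improved online algorithm for weighted flow time. In *FOCS*, 2018.

[Azar *et al.*, 1993] Y. Azar, A. Broder, and M. Manasse. On-line choice of on-line algorithms. In *SODA*, 1993.

[Azar *et al.*, 2022] Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. In *SODA*, 2022.

[Bampis *et al.*, 2022] E. Bampis, K. Dogeas, A. Kononov, G. Lucarelli, and F. Pascual. Scheduling with untrusted predictions. In *IJCAI*, 2022.

[Benomar and Perchet, 2026] Z. Benomar and V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

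[Benomar *et al.*, 2025] Z. Benomar, R. Cosson, A. Lindermayr, and J. Schlöter. Non-clairvoyant scheduling with progress bars. arXiv:2509.19662, 2025.

[Blum and Burch, 2000] A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 39, 2000.

[Dinitz *et al.*, 2022] M. Dinitz, S. Im, T. Lavastida, B. Moseley, and S. Vassilvitskii. Algorithms with prediction portfolios. In *NeurIPS*, 2022.

[Eliáš *et al.*, 2024] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[Fiat *et al.*, 1994] A. Fiat, Y. Rabani, and Y. Ravid. Competitive $k$-server algorithms. *J. Comput. Syst. Sci.*, 48, 1994.

[Fox and Moseley, 2011] K. Fox and B. Moseley. Online scheduling on identical machines using SRPT. In *SODA*, 2011.

[Gupta *et al.*, 2026] A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. An optimal online algorithm for robust flow time scheduling. In *SODA*, 2026.

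[Im *et al.*, 2018] S. Im, J. Kulkarni, and K. Munagala. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. *J. ACM*, 65, 2018.

[Jäger *et al.*, 2025] S. Jäger, A. Lindermayr, and N. Megow. The power of proportional fairness for non-clairvoyant scheduling under polyhedral constraints. In *SODA*, 2025.

[Kalyanasundaram and Pruhs, 2000] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM*, 47, 2000.

[Leonardi and Raz, 2007] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. *J. Comput. Syst. Sci.*, 73, 2007.

[Lindermayr and Megow, 2022] A. Lindermayr and N. Megow. Permutation predictions for non-clairvoyant scheduling. In *SPAA*, 2022.

[Littlestone and Warmuth, 1994] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 108, 1994.

[Purohit *et al.*, 2018] M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. In *NeurIPS*, 2018.
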